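# Approximative Learning of Regular Languages beyond Distinguishing Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fernau showed that, for each distinguishing function f, the least f-distinguishable superset of any regular language can be identified in the limit from positive samples. We prove that a family of regular languages closed under quotients and inverse morphisms approximates all regular languages in this sense if and only if it approximates the finite languages and the languages $T^*$. We also extend Fernau's theorem from f-distinguishable languages to intersections of unions of k such languages, for every k, and to further classes given by nondeterministic automata. In the case of unions, if the target has n states and f has m values, the approximation is determined by the words shorter than $n(m(2^k-1)+1)$, and this bound is exact. For fixed k, a regular superset which is at least as tight can be learned with polynomial time and data. For $k\ge2$, the approximation itself cannot be learned within these bounds unless P = NP.

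## 1 Introduction

In Gold's model of learning from text [10], a machine reads the words of an unknown language and has to converge to a description of it. No class containing all finite languages and the language $T^*$ of all words can be learned in this way. A learner for regular languages must therefore use a smaller hypothesis space, such as Angluin's ℓ-reversible languages [2].

This raises the question of what happens when the target lies outside the hypothesis space. Kobayashi and Yokomori [16] require convergence to the least hypothesis containing the target, its *upper-best approximation*. They proved that the ℓ-reversible languages achieve this for all regular targets [17]. Related families are treated in [12, 18]. Fernau [7, Theorems 15 and 16] obtained the same conclusion for each class f-DL of function distinguishable languages; see also [8]. Finite-state side information has recently been used for the exact identification of multiple context-free languages as well [19].

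These hypothesis spaces cope badly with data from several sources: no class f-DL contains all unions of two 0-reversible languages. Unions of locally testable languages are studied in [20]. The standard general tool for unions is Wright's theorem on finite elasticity [22, 28]. It does not apply here, because the 0-reversible languages contain infinite ascending chains. We do not know of an earlier proof even that unions of two 0-reversible languages are identifiable.

In this paper, we strengthen Fernau's theorem in three ways.

1. We characterize the families closed under quotients and inverse morphisms for which it holds. Gold's class, the finite languages together with $T^*$, is the only obstruction (Theorem 14). If such a family is given by a hereditary class of automata, then its identifiability already implies that its intersection closure approximates all regular languages (Corollary 16).
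2. We prove the theorem for the intersection closure of the unions of k languages from f-DL, and we determine the length of the examples needed (Theorem 17). Fernau's result is the qualitative part of the case $k=1$. The same method covers classes of nondeterministic automata which need no distinguishing function (Theorem 15).
3. For fixed k, we show that an approximation at least as tight can be learned with polynomial time and data (Theorem 20). Insisting on the upper-best approximation itself leads to a coNP-hard problem as soon as $k\ge2$ (Theorem 22).

Section 2 fixes the notation. Section 3 deals with characteristic samples, and Section 4 introduces the hypothesis spaces. The approximation theorems are proved in Section 5 and the complexity results in Section 6. Section 7 discusses limitations and open questions.

## 2 General definitions

Alphabets are finite, λ is the empty word, and $u^{-1}Kv^{-1}=\{x\mid uxv\in K\}$ is a *quotient* of K. For a finite language S, let $\|S\|=\sum_{w\in S}(|w|+1)$.

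Automata are finite and have no λ-moves. Unless stated otherwise, they may be nondeterministic and may have several initial states. A deterministic automaton has at most one initial state $q_0$ and a partial transition function δ, whose extension to words is $\delta^*$. An automaton is *stripped* if each state lies on an accepting path. We admit the automaton without states.

We recall the notions of [7].

**Definition 1** A map f from $T^*$ onto a finite set F is a *distinguishing function* if $f(x)=f(y)$ implies $f(xz)=f(yz)$ for all words x, y, z. A stripped automaton is *f-distinguishable* if:

1. it is deterministic;
2. all words leading to a state q have the same f-value, written $f(q)$;
3. two distinct states have distinct f-values whenever both are final or both have the same successor under the same letter.

The languages of these automata form the class f-DL.

Throughout, $m=|F|$. The function f is given by the automaton $A_f$ with state set F, initial state $f(\lambda)$, transitions $f(x)\xrightarrow{a}f(xa)$, and all states final. For $m=1$, f-DL is the class of 0-reversible languages. Each class f-DL contains $T^*$ and is closed under intersection [7, Section 4].

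**Lemma 2** *Let p and q be states of an f-distinguishable automaton with $f(p)=f(q)$. If some word v leads from p and q to the same state, or is accepted from both, then $p=q$.*

*Proof.* After each prefix of v, the two runs are in states with equal f-values. In either case, they end in the same state; in the second case, this follows from condition 3. Applying condition 3 backwards along v gives $p=q$. □

Let $\mathcal H$ be a class of regular languages over T. The *upper-best approximation* $\overline{\mathcal H}L$ of a language L is the least member of $\mathcal H$ containing L, if there is one.

An *inference machine* is an algorithm which reads an enumeration of a nonempty language L, possibly with repetitions, and outputs an automaton after each word. It *identifies* $\overline{\mathcal H}L$ if, on every enumeration of L, its output is eventually constant and accepts $\overline{\mathcal H}L$.

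We say that $\mathcal H$ *approximates* a class $\mathcal L$ if one machine identifies $\overline{\mathcal H}L$ for every nonempty $L\in\mathcal L$. In the terminology of [7, 17], $\mathcal L$ is upper-best approximately identifiable in the limit from positive data by $\mathcal H$. A class is *identifiable* if it approximates itself.

By $\mathcal H^\cap$ we denote the class of finite intersections of members of $\mathcal H$, including the empty intersection $T^*$.

**Remark 1** Passing to $\mathcal H^\cap$ cannot be avoided. If $K,K'\in\mathcal H$, then an upper-best approximation of $K\cap K'$ is contained in both languages and hence equals $K\cap K'$. Thus every class which contains $\mathcal H$ and provides upper-best approximations of all regular languages contains $\mathcal H^\cap$.

## 3 Characteristic samples

Write $S\rhd L$ if $S\subseteq L$ and every member of $\mathcal H$ which contains S also contains L. A finite S with $S\rhd L$ is a *characteristic sample* of L with respect to $\mathcal H$. We do not require $L\in\mathcal H$. The relation $\rhd$ is transitive and compatible with arbitrary unions. It is the same for $\mathcal H$ and for $\mathcal H^\cap$.

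**Definition 3** An *invariant family* $\mathcal H$ assigns to each alphabet T a class $\mathcal H(T)$ of regular languages over T such that:

1. $\mathcal H(T)$ contains $T^*$ and is closed under quotients;
2. $h^{-1}(K)\in\mathcal H(\Sigma)$ for each $K\in\mathcal H(T)$ and each nonerasing morphism $h:\Sigma^*\to T^*$.

Statements about learning with a family are meant for every alphabet. The machine may depend on the alphabet.

The next lemma is modelled on the theorem of Anisimov and Seifert [4] that rational subgroups are finitely generated.

**Lemma 4** *Let $\mathcal H$ be an invariant family. If $\Sigma^*$ has a characteristic sample with respect to $\mathcal H(\Sigma)$ for every Σ, then every regular language over T has one with respect to $\mathcal H(T)$.*

*Proof.* Finite languages are their own characteristic samples. By Kleene's theorem, it suffices to treat union, product and star. Union is immediate.

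Let $S_1\rhd L_1$ and $S_2\rhd L_2$, and let $K\in\mathcal H(T)$ contain $S_1S_2$. For $v\in S_2$, the quotient $Kv^{-1}$ contains $S_1$ and hence $L_1$. Thus $L_1S_2\subseteq K$. For $u\in L_1$, the quotient $u^{-1}K$ therefore contains $S_2$ and hence $L_2$. This shows $S_1S_2\rhd L_1L_2$.

Now let $S\rhd L$ with S finite. The product case gives $S^i\rhd L^i$ for all i, so $S^*\rhd L^*$. It remains to find a characteristic sample of $S^*$. This is trivial if $S\subseteq\{\lambda\}$. Otherwise, let the morphism h map an alphabet Σ bijectively onto $S\setminus\{\lambda\}$, and let Z be a characteristic sample of $\Sigma^*$. If $K\in\mathcal H(T)$ contains $h(Z)$, then $h^{-1}(K)$ contains Z and hence equals $\Sigma^*$. So $h(Z)\rhd S^*$. □

The following two lemmas use standard arguments going back to [1, 10, 16]. We prove them in the form needed here. In both, $\mathcal H$ is any class of regular languages over T.

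**Lemma 5** *Suppose that a machine I identifies $\overline{\mathcal H}L$. Then L has a characteristic sample in each of the following cases:*

*(a) I also identifies $\overline{\mathcal H}S$ for all finite nonempty S;*

*(b) $L=T^*$, and I also identifies all nonempty members of $\mathcal H$.*

*Proof.* Suppose that there is no characteristic sample. Consider a nonempty finite sequence of words of L, and let S be the set of its entries. Some $K\in\mathcal H$ contains S but not L. Put $L'=S$ in case (a) and $L'=K$ in case (b). Then $S\subseteq L'\subseteq L$, and on enumerations of $L'$ the machine converges to a subset of K.

Hence the sequence has a finite extension within L on which the conjectured language does not contain L. Alternate such extensions with appending the next word of a fixed enumeration of L. This yields an enumeration of L on which I is wrong infinitely often, a contradiction. □

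**Lemma 6** *If $\mathcal H$ approximates the finite languages, then it approximates the class of all languages which have a characteristic sample.*

*Proof.* Let I be a machine for the finite languages. Given $w_1,\dots,w_s$ and $i\le s$, let $D_{i,s}$ be the output of I on the sequence $w_1,\dots,w_i,w_i,\dots,w_i$ of length s. The new machine outputs $D_{i,s}$ for the least i such that this automaton accepts $w_1,\dots,w_s$. If there is no such i, it outputs $D_{s,s}$.

For fixed i, the automata $D_{i,s}$ converge to an automaton $D_i$ for $\overline{\mathcal H}\{w_1,\dots,w_i\}$. If the target L has a characteristic sample, there is a least $i_0$ with $L\subseteq L(D_{i_0})$. Every member of $\mathcal H$ containing L contains $w_1,\dots,w_{i_0}$, so $L(D_{i_0})=\overline{\mathcal H}L$. Each $D_i$ with $i<i_0$ rejects some word of L, which eventually appears. So the output converges to $D_{i_0}$. □

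## 4 Hereditary classes of automata

We now give two conditions on a hypothesis space. The first provides approximations of finite languages, and the second provides characteristic samples.

**Definition 7** Let $\mathcal A$ be a decidable class of stripped automata over T which is closed under isomorphism. It is *hereditary* if every stripped automaton obtained from a member by deleting states, together with their transitions, is again a member. We write $L(\mathcal A)$ for the class of accepted languages.

**Example 8** The following classes are hereditary.

1. The disjoint unions of at most k f-distinguishable automata. Their languages form the class $\mathcal U_{f,k}$ of unions of at most k members of f-DL.
2. The stripped *(p,q)-narrow* automata. These are the automata in which every word leads from the initial states to at most p states, and every word is accepted from at most q states.
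3. For $c\ge1$, the stripped automata which satisfy conditions 1 and 2 of Definition 1 and in which distinct states with equal f-values accept fewer than c common words. This relaxes reversibility in the spirit of [12]. For $c=1$, we get the f-distinguishable automata.

Indeed, deleting states preserves each of these conditions, and product and subset constructions decide them.

By Lemma 2, every f-distinguishable automaton is $(1,m)$-narrow. Pin's reversible automata [26] with p initial and q final states are $(p,q)$-narrow. Every automaton with n states is $(n,n)$-narrow.

The next lemma gives an effective form of the finiteness condition used by Mukouchi [23].

**Lemma 9** *Let $\mathcal A$ be hereditary. From a finite language S, one can compute a finite list of members of $L(\mathcal A)$ containing S such that every member of $L(\mathcal A)$ containing S includes one of them. The intersection of the list is the upper-best approximation of S in $L(\mathcal A)^\cap$.*

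*Proof.* List the automata of $\mathcal A$ which have at most $\|S\|$ states and accept all words of S. Let $A\in\mathcal A$ accept all words of S. Choose one accepting path for each of these words and delete all states outside these paths. The result is stripped, occurs in the list, and accepts a subset of $L(A)$. The last assertion follows. □

**Definition 10** A *ladder* of length r for a language K is a sequence $(u_1,v_1),\dots,(u_r,v_r)$ of pairs of words such that
$$u_iv_i\notin K\quad\text{for all } i,\qquad u_iv_j\in K\quad\text{for all } i<j .$$
The *height* of K is the supremum of the lengths of its ladders.

Bounded height is a uniform version of the chain condition of Pillay and Srour [25], applied to the relation $uv\in K$. We use it to cancel factors, as in block pumping [6].

**Lemma 11** *Let K have height at most d, and let L be accepted by an automaton with n states. If K contains all words of L shorter than nd, then $L\subseteq K$.*

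*Proof.* Otherwise, take a shortest $w\in L\setminus K$. As $|w|\ge nd$, an accepting path for w visits some state $d+1$ times. Let $w=u_iv_i$, $1\le i\le d+1$, be the corresponding factorizations, ordered by the length of $u_i$. For $i<j$, the word $u_iv_j$ lies in L and is shorter than w, so it lies in K. This is a ladder of length $d+1$, a contradiction. □

The number of states needed for K plays no role in this lemma. To bound the height of unions, we use a product of differences. This device is known from the product dimension of graphs [21] and was recently applied to unions of cosets by Sambale [27].

**Lemma 12** *Let $K\in\mathcal U_{f,k}$ and $d=m(2^k-1)+1$. There are maps $\alpha,\beta:T^*\to\mathbb R^d$ such that $uv\in K$ iff $\alpha(u)\cdot\beta(v)=0$.*

*Proof.* Write $K=L(A_1)\cup\dots\cup L(A_k)$ with f-distinguishable automata $A_t$, possibly empty, whose states are positive integers. Let $x_t(u)$ be the state of $A_t$ reached by u, or 0 if there is none. For $\varphi\in F$, let $y_{t,\varphi}(v)$ be the state of $A_t$ with f-value φ from which v is accepted, or $-1$ if there is none. By Lemma 2, there is at most one such state.

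Then $uv\in L(A_t)$ iff $x_t(u)=y_{t,f(u)}(v)$. So $uv\in K$ iff $\prod_{t=1}^k\bigl(x_t(u)-y_{t,f(u)}(v)\bigr)=0$. This product equals
$$\prod_{t=1}^k x_t(u)+\sum_{\varphi\in F}\ \sum_{\emptyset\ne J\subseteq\{1,\dots,k\}}\Bigl([f(u)=\varphi]\prod_{t\notin J}x_t(u)\Bigr)\Bigl(\prod_{t\in J}\bigl(-y_{t,\varphi}(v)\bigr)\Bigr),$$
where the square bracket is 1 or 0 according to the truth of its content. Each of the d summands is a function of u times a function of v. □

We also need the theorem of Frankl [9] and Kalai [14]: if sets $X_i,Y_i$, $1\le i\le r$, satisfy $|X_i|\le p$, $|Y_i|\le q$, $X_i\cap Y_i=\emptyset$, and $X_i\cap Y_j\neq\emptyset$ for $i<j$, then $r\le\binom{p+q}{p}$.

**Proposition 13** *The languages of the three classes of Example 8 have height at most*
$$m(2^k-1)+1,\qquad\binom{p+q}{p},\qquad m(c+1),$$
*respectively.*

*Proof.* Consider a ladder of length r.

For the first class, the matrix $(\alpha(u_i)\cdot\beta(v_j))_{i,j}$ from Lemma 12 is triangular with nonzero diagonal. Its rank is r, and it is at most $m(2^k-1)+1$.

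For the second class, let $X_i$ be the set of states reached by $u_i$, and let $Y_i$ be the set of states from which $v_i$ is accepted. The Frankl–Kalai theorem applies.

For the third class, suppose $r>m(c+1)$. Passing to a subsequence, we obtain a ladder of length $c+2$ on which $f(u_i)$ is constant. The words $v_i$ of a ladder are pairwise distinct. The states reached by $u_1$ and $u_2$ both accept the c words $v_3,\dots,v_{c+2}$, but only the first accepts $v_2$. This is a contradiction. □

**Remark 2** Bounded height is preserved by bounded unions. Given a ladder for $K_1\cup\dots\cup K_k$, colour each pair $i<j$ by some t with $u_iv_j\in K_t$. A set of indices all of whose pairs have colour t is a ladder for $K_t$. Ramsey's theorem therefore bounds the height of the union in terms of k and the heights of the $K_t$. Heredity also passes to disjoint unions of at most k automata.

## 5 Approximation

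We begin with the characterization.

**Theorem 14** *For an invariant family $\mathcal H$, the following are equivalent:*

1. *$\mathcal H$ approximates the regular languages.*
2. *$\mathcal H$ approximates the class consisting of the finite languages and $T^*$.*
3. *$\mathcal H$ is identifiable and approximates the finite languages.*

*Proof.* Statement 1 implies the other two, since all targets occurring in them are regular. Statement 2 implies by Lemma 5(a) that $T^*$ has a characteristic sample for every T. Statement 3 implies the same by Lemma 5(b). In both cases, Lemma 4 gives a characteristic sample for each regular language, and Lemma 6 gives statement 1. □

For hereditary classes, the condition on finite languages is automatic after closing under intersection. Moreover, the class itself need not be invariant, which matters when f is fixed.

**Theorem 15** *Let $\mathcal A$ be hereditary and $\mathcal L=L(\mathcal A)$. Assume that*

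*(a) $\mathcal L\subseteq\mathcal H(T)$ for some identifiable invariant family $\mathcal H$, or*

*(b) all members of $\mathcal L$ have height at most d.*

*Then every regular language L has an upper-best approximation in $\mathcal L^\cap$, and $\mathcal L^\cap$ approximates the regular languages. The minimal members of $\mathcal L$ containing L are finite in number, and a list of them can also be identified in the limit.*

*In case (b), if L is accepted by an automaton with n states, the output is final once all words of L shorter than nd have appeared.*

*Proof.* The language L has a characteristic sample Z with respect to $\mathcal L$. In case (a), this follows from Lemmas 5(b) and 4. In case (b), Lemma 11 allows us to take the words of L shorter than nd.

If S is finite and $Z\subseteq S\subseteq L$, then S and L are contained in the same members of $\mathcal L$, and hence of $\mathcal L^\cap$. So the intersection of the list computed from S in Lemma 9 is the upper-best approximation of L. The minimal entries of this list are exactly the minimal members of $\mathcal L$ containing L.

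The machine applies Lemma 9 to the set S of words read so far. It represents the resulting languages by their minimal deterministic automata in a canonical encoding, and it sorts lists and removes repetitions. Its output is therefore constant as soon as $Z\subseteq S$. □

**Corollary 16** *Let $\mathcal L$ be an invariant family which is given, over each alphabet, by a hereditary class of automata. Then $\mathcal L^\cap$ approximates the regular languages iff $\mathcal L$ is identifiable.*

*Proof.* Sufficiency is Theorem 15(a). Necessity holds because each member of $\mathcal L$ is its own approximation. □

Theorem 15(b) applies to all classes of Example 8 and, by Remark 2, to their bounded unions. For $(p,q)$-narrow automata, the words shorter than $n\binom{p+q}{p}$ suffice. For unions of function distinguishable languages, the bound is exact. Let $R_{f,k}(L)$ denote the upper-best approximation of L in $\mathcal U_{f,k}^\cap$.

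**Theorem 17** *For each distinguishing function f and each $k\ge1$, the class $\mathcal U_{f,k}^\cap$ approximates the regular languages. If L is accepted by an automaton with n states, then its words of length at most*
$$N=n\bigl(m(2^k-1)+1\bigr)-1$$
*form a characteristic sample. For all $n,m,k\ge1$, there are f and L over two letters, with L accepted by a deterministic automaton with n states, for which N cannot be replaced by $N-1$.*

*Proof.* The positive assertions follow from Proposition 13, Lemma 11 and Theorem 15.

For the last assertion, let $f(x)$ be the number of letters b in x modulo m. Put $w_j=(a^{n-1}b)^ja^{n-1}$ and $L=\{w_j\mid j\ge0\}$. This language is accepted by a cycle with n states. For $t\ge1$, let
$$K_t=\{\,w_j\mid \lfloor j/m\rfloor+1\equiv2^{t-1}\pmod{2^t}\,\}.$$
The language $K_t$ is accepted by the cycle spelling $(a^{n-1}b)^{m2^t}$, in which the final states are those reached by the m words $w_j$ with $\lfloor j/m\rfloor=2^{t-1}-1$. The function f is well defined on the states, each state has one predecessor, and the final states have distinct f-values. So $K_t\in f$-DL.

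The union $K_1\cup\dots\cup K_k$ contains $w_j$ iff $2^k$ does not divide $\lfloor j/m\rfloor+1$. The first word of L missing from it has index $j=m(2^k-1)$ and length $nj+n-1=N$. □

For a one-letter alphabet and $n=m=1$, the bound corresponds to the theorem of Crittenden and Vanden Eynden [5] that k residue classes covering $2^k$ consecutive integers cover all integers.

Since $\mathcal U_{f,1}^\cap=f$-DL, the language $R_{f,1}(L)$ is Fernau's approximation, and
$$R_{f,1}(L)\supseteq R_{f,2}(L)\supseteq R_{f,3}(L)\supseteq\dots\supseteq L .$$
Each step can be proper. In the notation of the proof, $K_1\cup\dots\cup K_{k+1}$ is a proper subset of L and is its own approximation at level $k+1$. It contains all words of L of length at most N, so its approximation at level k includes L.

The gain cannot be obtained by choosing another distinguishing function.

**Example 18** Let g be any distinguishing function on $\{a,b\}^*$, and choose $i<j$ with $g(a^i)=g(a^j)$. The language $a^i(bb)^*\cup a^jb^*$ is a union of two 0-reversible languages. In a deterministic automaton for it, $a^i$ and $a^j$ lead to distinct states which both accept all words of $(bb)^*$. So this language is not in g-DL. Nor is it in the third class of Example 8, formed with g and any c.

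## 6 Efficient approximation

The samples of Theorem 17 may contain exponentially many words, and Lemma 9 uses exhaustive search. We first reduce the samples. The decomposition into optimal paths follows the construction of test sets by Karhumäki, Plandowski and Rytter [15].

Let ≺ be the length-lexicographic order on words. It is compatible with concatenation. Let B be a deterministic automaton with n states. Call a path in the product automaton $B\times A_f$ *least* if its label is ≺-least among the labels of all paths with the same endpoints. Empty paths are least. Let $Z(B)$ consist of the labels of all accepting paths of the form
$$\gamma_0e_1\gamma_1\cdots e_r\gamma_r,\qquad 0\le r<2^k,$$
where the $e_i$ are transitions and the $\gamma_i$ are least paths.

Such a path is determined by $e_1,\dots,e_r$ and its last state. Least paths have length less than nm and are found by breadth-first search. Hence $Z(B)$ has at most $2^k(nm|T|)^{2^k}$ words, each shorter than $2^knm$. For fixed k, it is computable in polynomial time.

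**Lemma 19** *$Z(B)$ is a characteristic sample of $L(B)$ with respect to $\mathcal U_{f,k}$.*

*Proof.* Let $K=L(A_1)\cup\dots\cup L(A_k)$ contain $Z(B)$, where the $A_t$ are f-distinguishable. Suppose that $L(B)\setminus K$ is nonempty, and let w be its ≺-least word.

From the accepting path of w in $B\times A_f$, repeatedly cut off the shortest prefix which is not least, as long as there is one. This gives $w=x_1\cdots x_rz$, where each $x_i$ labels a least path followed by one transition, and z labels a least path. Since $w\notin Z(B)$, we have $r\ge2^k$.

Let $y_i\prec x_i$ label the least path with the same endpoints as the piece $x_i$. For $0\le i\le j\le r$, put
$$w_{ij}=x_1\cdots x_i\;y_{i+1}\cdots y_j\;x_{j+1}\cdots x_r\,z .$$
Then $w_{ii}=w\notin K$. For $i<j$, we have $w_{ij}\in L(B)$ and $w_{ij}\prec w$, so $w_{ij}\in K$. Put $\varphi_i=f(x_1\cdots x_i)$. Both $x_i$ and $y_i$ lead from $\varphi_{i-1}$ to $\varphi_i$ in $A_f$.

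Fix t. Form a graph on the pairs $(i,s)$, where $0\le i\le r$ and s is a state of $A_t$ with $f(s)=\varphi_i$. Draw an edge from $(i-1,s)$ to $(i,\delta^*(s,y_i))$ whenever the latter is defined. By determinism and Lemma 2, this graph is a disjoint union of directed paths. Number these paths by positive integers.

Let $\xi_t(i)$ be the number of the path through $(i,\delta^*(q_0,x_1\cdots x_i))$, or 0 if this state is undefined. By Lemma 2, at most one state s with $f(s)=\varphi_j$ accepts $x_{j+1}\cdots x_rz$. Let $\eta_t(j)$ be the number of the path through $(j,s)$, or $-1$ if there is no such s. For $i\le j$, we then have
$$w_{ij}\in L(A_t)\iff\xi_t(i)=\eta_t(j).$$

The matrix with entries $\prod_{t=1}^k(\xi_t(i)-\eta_t(j))$, $0\le i,j\le r$, is therefore triangular with nonzero diagonal. Its rank is $r+1>2^k$. Expanding the product writes it as a sum of $2^k$ matrices of rank at most one, a contradiction. □

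The lemma allows us to simulate a query learner with positive data alone. Turning a query learner into a learner from suitable samples is an idea of Goldman and Mathias [11]. The efficiency criterion is adapted from de la Higuera [13].

We use the following facts about Angluin's deterministic algorithm $\mathrm L^*$ [3]. Let the minimal complete deterministic automaton of its target have n states. The algorithm asks membership queries and makes conjectures, receiving a counterexample to each wrong one. Its conjectures are complete deterministic automata with at most n states, and it reaches a correct one after at most n conjectures. Its running time is polynomial in n, $|T|$ and the length of the longest counterexample.

**Theorem 20** *Fix k. There is an algorithm which, given $A_f$ and a finite sample S, computes in time polynomial in $\|S\|$, m and $|T|$ a deterministic automaton $B_S$ with*
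$$S\subseteq L(B_S)\subseteq R_{f,k}(S).$$
*For each regular language L whose minimal complete deterministic automaton has n states, there is a set $S_L\subseteq L$, with $\|S_L\|$ polynomial in n, m and $|T|$, such that all finite S with $S_L\subseteq S\subseteq L$ yield the same automaton $B_L$, and*
$$L\subseteq L(B_L)\subseteq R_{f,k}(L).$$
*In particular, every $L\in\mathcal U_{f,k}^\cap$ is identified exactly from positive samples with polynomial time and data.*

*Proof.* For a regular language M, define a procedure $P(M)$. It runs $\mathrm L^*$, answers membership queries according to M, and treats a conjecture B as follows.

1. If $Z(B)\not\subseteq M$, it returns the ≺-least word of $Z(B)\setminus M$ as a counterexample.
2. Otherwise, if $M\not\subseteq L(B)$, it returns the ≺-least word of $M\setminus L(B)$.
3. Otherwise, it stops with output $B_M=B$.

Both kinds of counterexample are valid, since $Z(B)\subseteq L(B)$. A correct conjecture leads to step 3, so the procedure stops. At that point, $Z(B_M)\subseteq M\subseteq L(B_M)$. By Lemma 19, every member of $\mathcal U_{f,k}$ containing M contains $L(B_M)$. Hence
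$$M\subseteq L(B_M)\subseteq R_{f,k}(M).$$

Let the minimal complete deterministic automaton of M have ν states. The counterexamples of step 1 are shorter than $2^k\nu m$. Those of step 2 are shorter than $\nu^2$ and are found by breadth-first search in a product automaton. So, given the automaton of M, the whole run takes time polynomial in ν, m and $|T|$.

On the sample S, the algorithm runs $P(S)$. Here $\nu\le\|S\|+1$, which proves the first assertion.

Let $S_L$ consist of those words of L which occur in the run $P(L)$ as a membership query, as a counterexample, or in one of the sets $Z(B)$. Then $\|S_L\|$ is polynomially bounded. Let $S_L\subseteq S\subseteq L$. We claim that $P(S)$ and $P(L)$ perform the same steps.

Suppose that they have agreed so far. The next membership query, or the next execution of step 1, concerns only words on which S and L agree. In step 2, if $L\subseteq L(B)$, then also $S\subseteq L(B)$. Otherwise, the least word of $L\setminus L(B)$ lies in $S_L$, and so it is also the least word of $S\setminus L(B)$. This proves the claim, and $B_S=B_L$ follows. □

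The limit in Theorem 20 may lie strictly below $R_{f,k}(L)$, and hence outside the hypothesis class. We show that this freedom is necessary unless P = NP.

A *representation* of a graph in dimension d assigns to each vertex i vectors $\alpha_i,\beta_i\in\mathbb R^d$ such that $\alpha_i\cdot\beta_i\ne0$, and $\alpha_i\cdot\beta_j=0$ whenever i and j are adjacent. The following reduction is due to Peeters [24]. We include its proof for completeness.

**Lemma 21** *From a graph G, one can construct in polynomial time a graph $G'$ with the following properties. If G is 3-colourable, so is $G'$. If $G'$ has a representation in dimension 3, then G is 3-colourable.*

*Proof.* For each pair $i<j$ of vertices of G, add four new vertices p, q, r, s, the triangles $ipq$ and $jrs$, and the edges $ir$, $jp$, $qs$. Up to renaming colours, $(i,j)$ is coloured $(1,1)$ or $(1,3)$. We may then colour $(p,q,r,s)$ by $(2,3,3,2)$ or $(2,3,2,1)$, respectively.

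Now take a representation of $G'$ in dimension 3, and fix $i<j$. The vectors $\alpha_i,\alpha_p,\alpha_q$ form a basis. Up to scaling, $\beta_i,\beta_p,\beta_q$ form its dual basis. In these bases,
$$\alpha_j=(x_1,0,x_3),\qquad\alpha_r=(0,y_2,y_3),\qquad\alpha_s=(z_1,z_2,0),$$
and $\beta_j,\beta_r,\beta_s$ have the same shapes with primed entries. The triangle $jrs$ gives
$$x_1z_1'=z_1x_1'=y_2z_2'=z_2y_2'=x_3y_3'=y_3x_3'=0 .$$

If $x_1x_1'\neq0$, we obtain in turn $z_1=z_1'=0$, $z_2z_2'\ne0$, $y_2=y_2'=0$, $y_3y_3'\ne0$ and $x_3=0$. So $\alpha_j$ is a multiple of $\alpha_i$. Otherwise $x_3x_3'\ne0$, and we obtain $y_3=y_3'=0$, $y_2y_2'\neq0$, $z_2=z_2'=0$, $z_1z_1'\ne0$ and $x_1=x_1'=0$. So $\alpha_i\cdot\beta_j=\alpha_j\cdot\beta_i=0$.

Colour each vertex i of G by the line spanned by $\alpha_i$. Adjacent vertices receive different colours. Representatives of the different colours give a nonsingular diagonal matrix $(\alpha_i\cdot\beta_j)$, so there are at most three colours. □

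**Theorem 22** *Let $T=\{a,b\}$, let f be constant, and fix $k\ge2$. Given a finite set S and a word w, it is coNP-hard to decide whether $w\in R_{f,k}(S)$. Consequently, unless P = NP, Theorem 20 cannot hold with $L(B_L)=R_{f,k}(L)$.*

*Proof.* Given G, add to $G'$ exactly $2^k-3$ vertices, each adjacent to all other vertices. Call the result $G''$, and let its vertices be $1,\dots,\ell$. Put
$$c_i=a^iba^i,\qquad u_i=c_1\cdots c_{i-1},\qquad v_i=c_i\cdots c_{\ell-1}.$$
Let $w=c_1\cdots c_{\ell-1}$, so that $w=u_iv_i$ for all i. Let S consist of the words $u_iv_j$ for all ordered pairs of adjacent vertices. We show that $w\notin R_{f,k}(S)$ iff G is 3-colourable.

If $w\notin R_{f,k}(S)$, some $K\in\mathcal U_{f,k}$ contains S but not w. By Lemma 12, the vectors $\alpha(u_i),\beta(v_i)$ represent $G''$ in dimension $2^k$. Their matrix of scalar products is block diagonal, with a nonzero $1\times1$ block for each added vertex. So the block of $G'$ has rank at most 3. Factoring this block gives a representation of $G'$ in dimension 3, and G is 3-colourable.

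Conversely, let G be 3-colourable. Then $G''$ has a proper colouring $\chi=(\chi_1,\dots,\chi_k)$ with values in $\mathbb Z_2^k$. Define an automaton $A_t$ with state set $\mathbb Z_2\times\{-\ell,\dots,\ell\}$, initial state $(\chi_t(1),0)$, single final state $(\chi_t(\ell)+1,0)$, and transitions
$$(\varepsilon,s)\xrightarrow{a}(\varepsilon,s+1)\quad(s<\ell),\qquad(\varepsilon,i)\xrightarrow{b}(\varepsilon+\chi_t(i)+\chi_t(i+1),-i)\quad(1\le i<\ell).$$
Both letters act injectively, so $L(A_t)$ is 0-reversible. The word $c_i$ leads from $(\varepsilon,0)$ to $(\varepsilon+\chi_t(i)+\chi_t(i+1),0)$. Hence $u_iv_j$ leads from the initial state to $(\chi_t(i)+\chi_t(j)+\chi_t(\ell),0)$, and it is accepted iff $\chi_t(i)\ne\chi_t(j)$. The union of the $L(A_t)$ thus contains S but not w.

For the consequence, take the finite target $L=S$. The sample S contains $S_L$, so the algorithm would produce an automaton for $R_{f,k}(S)$ in polynomial time. □

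## 7 Discussion

In Fernau's setting, the bias of the learner is fixed by the function f. The parameter k adds a second choice, namely the number of sources from which the data may come. Increasing k never worsens the upper-best approximation, and the target still need not belong to the hypothesis space. With narrow automata, the bias consists of two numbers only, and each regular language is identified exactly once these are large enough.

The assumptions of Theorem 14 cannot simply be dropped. The class consisting of $\{a,b\}^*$ and the finite subsets of $a^*$ is closed under quotients and satisfies statements 2 and 3 over $\{a,b\}$. By Lemma 5, it violates statement 1, because $a^*$ has no characteristic sample.

Nor can the targets in Theorem 17 be all context-free languages. A counter bounded by s gives a 0-reversible language which contains $a^ib^i$ exactly for $i\le s$. Its product with $A_f$ shows that this language is in f-DL. So $\{a^ib^i\mid i\ge0\}$ has no characteristic sample with respect to any $\mathcal U_{f,k}$.

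Lemma 19 has no analogue for narrow automata. For each $w\in T^n$, the language $T^n\setminus\{w\}$ has a $(1,2)$-narrow automaton. Hence the only characteristic sample of $T^n$ with respect to this class is $T^n$ itself.

We leave two questions open.

**Problem 1.** The degree of the polynomial bounding $|Z(B)|$ grows with k. Are there characteristic samples with respect to $\mathcal U_{f,k}$ of size $C(k)\cdot(nm|T|)^{O(1)}$?

**Problem 2.** Remark 2 treats bounded unions under the assumption of bounded height. Are the bounded unions from every identifiable invariant family identifiable?
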